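# SAMPLING AND APPROXIMATELY COUNTING THE MINIMUM s-t CUTS OF A PLANAR UNDIRECTED NETWORK IN $O(n\log(n))$ TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected planar undirected network with $n$ vertices and positive real edge costs can have exponentially many minimum s-t cuts. We give an algorithm that draws one of them exactly uniformly at random in expected time $O(n\log n)$. Each further sample takes expected time $O(n)$. The sampler rests on a deterministic algorithm which, for $1/n\le\varepsilon\le 1/2$, counts the minimum s-t cuts to within a factor $1\pm\varepsilon$ in time $O(\varepsilon^{-1}\log(1/\varepsilon)\,n\log n)$. For fixed $\varepsilon$ this is $O(n\log n)$. We also show that counting the triangles of an arbitrary $r$-vertex graph reduces to counting *exactly* the minimum s-t cuts of a planar network with $O(r^2\log r)$ vertices.

To our knowledge, the best earlier bound for sampling or for approximate counting was $O(n^{3/2})$. It comes from the exact method of Bezáková and Friedlander [Theoret. Comput. Sci., 417 (2012), pp. 2–11] combined with the path counting oracle of Bezáková and Searns [ISAAC 2018].

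**Key words.** planar network, minimum s-t cut, approximate counting, uniform sampling, divide and conquer

**1. Introduction.** Itai and Shiloach [9] find a minimum s-t cut of a planar undirected network by solving one path problem in the dual for each position along a line from $s$ to $t$. Reif [17] solves the middle problem first, divides the network along the resulting cut, and recurses on both sides. This reduces the time from $O(n^2\log n)$ to $O(n\log^2 n)$. His method also underlies the later bounds $O(n\log n)$ of Frederickson [7] and $O(n\log\log n)$ of Italiano, Nussbaum, Sankowski and Wulff-Nilsen [10].

We ask whether Reif's divide and conquer can *count* the minimum cuts, or choose fairly among them, at the price of finding one.

Counting minimum s-t cuts is #P-complete in general (Provan and Ball [16]). Ball and Provan [1] solved the case of planar graphs with $s$ and $t$ on one face. For general planar networks, Bezáková and Friedlander [2] count in time $O(n^2)$ and then draw each uniform sample in linear time. Like Itai and Shiloach, they solve one dual path problem per position. Chambers, Fox and Nayyeri [5] extended the quadratic bound to fixed genus. The oracle of Bezáková and Searns [3] counts the paths between two vertices of a planar acyclic digraph in time $O(\sqrt n)$ after $O(n^{3/2})$ preprocessing, which lowers the planar bound to $O(n^{3/2})$. These bounds charge unit time for arithmetic on the counts, which can have $\Theta(n)$ bits.

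The difficulty with Reif's method is that dividing along a cut discards every cut that crosses it. Some minimum cut survives, but nearly all may be lost. For example, join $s$ to $t$ by $2k$ disjoint paths, each with two edges of unit cost. All $4^k$ cuts are minimum. A cut with $k$ middle vertices on each side is nested with fewer than $2^{k+1}$ of them.

We use the following alternative. Take two positions, and choose independently a random minimum cut through each.

- If the two dual cycles almost always meet, a product formula gives the approximate count at every position between them. No division is needed.
- If they miss each other with noticeable probability, then the probability of meeting decays geometrically across a sequence of such gaps. We can then divide along a *median* of the cuts through a position several gaps away, and lose few cuts.

For fixed $\varepsilon$, this gives a deterministic approximate count in time $O(n\log n)$.[^1] Rejection then removes the error from the sampler entirely. The method also estimates, for all edges at once and with additive error $O(\varepsilon)$, the fraction of minimum cuts containing the edge.

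Section 2 fixes definitions, and §3 reviews the reduction to counting paths. Section 4 studies the meeting probability, and §5 introduces medians. The counting and sampling algorithms appear in §§6 and 7. Section 8 reduces triangle counting to exact counting of cuts, and §9 states two open questions.

[^1]: We use a RAM with words of $O(\log n)$ bits. Edge costs are added, subtracted and compared in unit time, and are needed only to compute and inspect one maximum flow. The sampler may draw a word of fair bits in unit time. We do not assume unit cost arithmetic on long integers.

**2. Preliminary definitions.**

**2.1. Networks and cuts.** A *planar network* $N=(G,c,s,t)$ consists of a connected plane graph $G=(V,E)$, a positive cost $c(e)$ for each edge, and distinct vertices $s,t$. We assume there are no loops or multiple edges, so $|E|=O(n)$, where $n=|V|$. Each edge $\{u,v\}$ has two *darts*, $(u,v)$ and $(v,u)$.

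For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and let $c(U)$ be their total cost. A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. It is *minimum* if $c(S)$ is least possible. Since $G$ is connected and the costs are positive, $S\mapsto\delta(S)$ is a bijection from the minimum cuts to the cheapest edge sets separating $s$ from $t$. Let $Z$ be the number of minimum cuts.

**2.2. Flows.** A *flow* is a function $f$ on darts with $f(u,v)=-f(v,u)\le c(\{u,v\})$ and with zero net outflow at every vertex other than $s,t$. A dart is *saturated* if its flow equals its cost. At most one dart of each edge is saturated. The greatest possible net outflow $\lambda$ at $s$ equals the cost of a minimum cut.

THEOREM 1 (Borradaile and Klein [4]). *A maximum s-t flow in a directed or undirected planar network can be computed in time $O(n\log n)$.*

We fix a maximum flow $f$ throughout.

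**2.3. Faces and duals.** The *dual* of a dart is an arc from the face on its left to the face on its right. We use the following standard form of planar duality.

PROPOSITION 1. *In a connected plane graph, consider the sets $U$ such that $U$ and $V-U$ are both nonempty and induce connected subgraphs. Taking the duals of the darts leaving $U$ is a bijection from these sets to the simple directed dual cycles that use no edge twice.*

Let $A\subseteq V$. A face is *inside* $A$ if all its vertices belong to $A$, and *outside* $A$ if none does. The remaining faces form the *wall* $W(A)$. Face boundaries are connected, so $W(A)$ consists of the faces incident with an edge of $\delta(A)$.

**2.4. Arithmetic.** Counts are stored in floating point, with $O(\log n)$ bits of exponent and $B=O(\log n)$ bits of mantissa. A value obtained by $O(n)$ additions of nonnegative numbers has relative error $O(n2^{-B})$. By the choice of $B$, this can be made smaller than any prescribed inverse polynomial in $n$. A zero value is computed exactly.

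**3. Bezáková and Friedlander's reduction to counting paths.** The content of this section is essentially in [2], which builds on Picard and Queyranne [15]. We prove it in the form needed later. Let $D$ be the digraph on the faces of $G$ whose arcs are the duals of the saturated darts.

PROPOSITION 2. *Both sides of a minimum cut induce connected subgraphs. The minimum cuts correspond bijectively to the simple directed cycles of $D$.*

*Proof.* Call a nonempty proper subset $U$ of $V$ *tight* if all darts leaving it are saturated. The net flow out of a tight set is $c(U)>0$. By conservation, $s\in U$, $t\notin U$ and $c(U)=\lambda$. Conversely, a cut of cost $\lambda$ is tight. So the tight sets are exactly the minimum cuts.

Let $S$ be tight. Each component of $G[S]$ is tight, and therefore contains $s$. The complement of each component of $G[V-S]$ is tight, so that component contains $t$. Hence both sides are connected, and Proposition 1 gives the bijection. □

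Choose a simple path $P$ from $s$ to $t$ along darts of positive flow. No such dart enters a minimum cut $S$, so $P$ leaves $S$ once and never returns. Let $e_1,\dots,e_d$, in order along $P$, be those darts of $P$ that leave at least one minimum cut. They are the darts of $P$ whose duals lie on directed cycles of $D$, so the strong components of $D$ identify them in time $O(n)$.

A minimum cut has *type* $i$ if $e_i$ leaves it. Let $Z_i\ge1$ be the number of minimum cuts of type $i$, so that $Z=\sum_i Z_i$. Note that

(1) a minimum cut of type $p$ contains both ends of $e_i$ if $i<p$, and neither end if $i>p$.

Form $D'$ from $D$ as follows. Delete the duals of all darts of $P$. For each $i$, if the dual of $e_i$ was $(F,F')$, add new vertices $x_i,y_i$ and arcs $(x_i,F')$ and $(F,y_i)$. We call $x_i$ and $y_i$ the *terminals of index* $i$.

Every simple directed cycle of $D$ crosses $P$ exactly once. Hence $D'$ is acyclic, and its paths from $x_i$ to $y_i$ correspond to the minimum cuts of type $i$. The faces on the path of a cut $S$ are exactly those of $W(S)$.

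Slitting the sphere along $P$ gives a disk, with the $x_i$ on one bank of the slit and the $y_i$ on the other. Writing $M_{ij}$ for the number of paths in $D'$ from $x_i$ to $y_j$, we have shown:

PROPOSITION 3. *The digraph $D'$ is acyclic, has size $O(n)$, and can be built in time $O(n\log n)$. It is embedded in a disk with $x_1,\dots,x_d,y_d,\dots,y_1$ in this order on the boundary. Moreover, $Z_i=M_{ii}$.*

One sweep of $D'$ in topological order computes a row of $M$. Computing the diagonal in this way takes $d$ sweeps.

**4. The probability that two random cut-cycles meet.** Two paths of $D'$ *meet* if they share a face. The next statement is the classical identity of Karlin and McGregor [12] and Lindström [13], in the case of two paths.

PROPOSITION 4. *Let $i<i'$ and $j<j'$. The meeting pairs of paths $x_i\to y_j$, $x_{i'}\to y_{j'}$ correspond bijectively to all pairs of paths $x_i\to y_{j'}$, $x_{i'}\to y_j$. The bijection preserves the multiset of arcs used.*

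*Proof.* Exchange the tails of the two paths at their first common vertex in a topological order. This operation is its own inverse. Every pair of the second kind meets, because the ends of its paths alternate on the boundary of the disk. □

In particular,

$$M_{ij'}M_{i'j}\le M_{ij}M_{i'j'}\qquad(i\le i',\ j\le j').\tag{2}$$

When $M_{ij}>0$, let $\gamma_{ij}$ be a uniformly random path from $x_i$ to $y_j$. Put $\gamma_i=\gamma_{ii}$, and let $S_i$ be the corresponding minimum cut. Different random paths are taken to be independent. Define

$$\pi(p,q)=\frac{M_{pq}M_{qp}}{Z_pZ_q}.$$

Then $\pi$ is symmetric and $\pi(p,p)=1$. For $p\ne q$, Proposition 4 shows that $\pi(p,q)$ is the probability that $\gamma_p$ meets $\gamma_q$.

LEMMA 1. (a) *If $p\le q\le r$, then $\pi(p,r)\le\pi(p,q)\,\pi(q,r)$.*

(b) *Suppose $M_{ij}>0$, and either $i,j\le q<b$ or $b<q\le i,j$. Then $\gamma_{ij}$ meets $\gamma_b$ with probability at most $\pi(q,b)$.*

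*Proof.* (a) By (2), $M_{pr}Z_q\le M_{pq}M_{qr}$ and $M_{rp}Z_q\le M_{rq}M_{qp}$. Multiply these inequalities and divide by $Z_pZ_q^2Z_r$.

(b) By Proposition 4, the probability is $M_{ib}M_{bj}/(M_{ij}Z_b)$. In either case, two applications of (2) give

$$M_{ib}Z_qM_{bj}\le M_{qb}M_{iq}M_{bj}\le M_{qb}M_{ij}M_{bq}.$$

Divide by $M_{ij}Z_qZ_b$. □

If $i$ lies between $a$ and $m$, part (a) gives $\pi(a,m)\le\pi(i,m)\le1$. Multiplying by $Z_i$, we obtain

$$\pi(a,m)\,Z_i\ \le\ \frac{M_{im}M_{mi}}{Z_m}\ \le\ Z_i.\tag{3}$$

Thus, when $\pi(a,m)$ is close to 1, row $m$ and column $m$ of $M$ nearly determine every $Z_i$ between $a$ and $m$.

**5. Dividing along a median.** A set $A\subseteq V$ is a *$p$-median* if

$$\Pr[v\in S_p]\ge\tfrac14\ \text{ for all }v\in A,\qquad \Pr[v\notin S_p]\ge\tfrac14\ \text{ for all }v\notin A.$$

We do not require $A$ to be a minimum cut. The slack in this definition will keep errors from accumulating between levels of the recursion. Components of digraphs are taken below without regard to direction.

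LEMMA 2. *Let $A$ be a $p$-median or a minimum cut of type $p$.*

(a) *In $D'-W(A)$, every face in the component of a terminal of index less than $p$ is inside $A$. Every face in the component of a terminal of index greater than $p$ is outside $A$. In particular, no component has terminals of both kinds.*

(b) *If minimum cuts $S,S'$ have types $a<b$ and their paths do not meet, then $S\subseteq S'$.*

*Proof.* (a) Let $i<p$. By (1) and the definition of a median, both ends of $e_i$ belong to $A$. So the face adjacent to a terminal of index $i$ is either in $W(A)$ or inside $A$. Faces joined by an arc share a vertex of $G$. Hence, in $D'-W(A)$, every face adjacent to an inside face is also inside. Terminals have degree one, so this reaches every face of the component. The case $i>p$ is symmetric.

(b) By (a), applied to $S$, every face of $W(S')$ is outside $S$. Thus no edge of $\delta(S')$ has an end in $S$. Since $G[S]$ is connected and contains $s$, we have $S\subseteq S'$. □

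The next lemma takes the place of Reif's noncrossing lemma.

LEMMA 3. *Let $A$ be a $b$-median.*

(a) *Under the hypotheses of Lemma 1(b), the path $\gamma_{ij}$ contains a face of $W(A)$ with probability at most $4\pi(q,b)$.*

(b) *If $a<b$ and $\pi(a,b)<1/16$, then $W(A')\cap W(A)=\varnothing$ for every $a$-median $A'$.*

*Proof.* (a) Suppose $i,j\le q<b$. Fix a path $\gamma$ from $x_i$ to $y_j$ that contains a face $F\in W(A)$. This face has a vertex $v\notin A$. With probability at least $1/4$ we have $v\notin S_b$, and then $F$ is not inside $S_b$. In that event Lemma 2(a) shows that $\gamma$ contains a face of $W(S_b)$, which means that $\gamma$ meets $\gamma_b$. Averaging over $\gamma$ and using Lemma 1(b),

$$\tfrac14\Pr[\gamma_{ij}\text{ contains a face of }W(A)]\le\Pr[\gamma_{ij}\text{ meets }\gamma_b]\le\pi(q,b).$$

If $b<q\le i,j$, use instead a vertex $v\in A$ of $F$ and the event $v\in S_b$.

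(b) Suppose a face $F$ is in both walls. It has vertices $u\in A'$ and $v\notin A$. With probability at least $1/16$, both $u\in S_a$ and $v\notin S_b$. In this event $\gamma_a$ meets $\gamma_b$. For otherwise Lemma 2(b) gives $S_a\subseteq S_b$, so each of these cuts contains $u$ and omits $v$, and $F$ lies on both paths. Therefore $\pi(a,b)\ge1/16$, a contradiction. □

We now use old medians to compute many new ones in a single *pass* over the network. Fix $\varepsilon$ with $1/n\le\varepsilon\le1/2$, and put $\eta=\varepsilon/100$.

The input to a pass has two parts. The first is a list of *jobs* $(p_h,m_h,q_h)$, $h=1,2,\dots$, where $p_h\le m_h\le q_h<p_{h+1}$. We call $m_h$ the *pivot* of its job. The second is a possibly empty set of indices called *barriers*. Each barrier $b$ is supplied with the wall of a $b$-median, as a list of faces. The input is *admissible* if:

(i) no barrier lies in any $[p_h,q_h]$, and some barrier lies between any two of these intervals;

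(ii) the supplied walls are pairwise disjoint;

(iii) every job $(p,m,q)$ satisfies the following inequality, where $b$ ranges over the barriers:

$$\sum_{b<p}\pi(b,p)+\sum_{b>q}\pi(q,b)\le\eta/8.$$

LEMMA 4. *Given an admissible input, the following can be computed for all jobs $(p,m,q)$ together in time $O(n)$:*

(a) *estimates $\hat M_{mj}$ and $\hat M_{jm}$ of $M_{mj}$ and $M_{jm}$, with relative error at most $\eta$, for all $j\in[p,q]$;*

(b) *the wall of an $m$-median.*

*Proof.* (a) Delete the supplied walls from $D'$, and call the result $H$. By (ii), this takes time $O(n)$. Let $M^H_{ij}$ count the paths from $x_i$ to $y_j$ in $H$. If $i$ and $j$ lie in the interval of one job, then Lemma 3(a), condition (iii) and a union bound give

$$(1-\eta/2)M_{ij}\le M^H_{ij}\le M_{ij}.\tag{4}$$

By (i) and Lemma 2(a), terminals from the intervals of different jobs lie in different components of $H$.

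For each vertex $z$ of $H$, let $\alpha(z)$ be the total number of paths in $H$ from the vertices $x_{m_h}$ to $z$. Let $\beta(z)$ be the total number of paths from $z$ to the vertices $y_{m_h}$. A forward sweep computes $\alpha$ and a backward sweep computes $\beta$. Because the jobs are separated, each job $(p,m,q)$ has

$$\alpha(y_j)=M^H_{mj},\qquad\beta(x_j)=M^H_{jm}\qquad(p\le j\le q).$$

Choose the precision so that the relative rounding error is at most $\eta/2$. With (4), this proves (a).

(b) We obtain all the medians as level sets of one potential, in the manner of Hassin's correspondence between planar flows and potentials [8]. Let $T_h$ be the minimum cut given by a uniformly random path in $H$ from $x_{m_h}$ to $y_{m_h}$. Put

$$\varphi_h(v)=\Pr[v\notin T_h],\qquad\Phi(v)=\sum_h\varphi_h(v).$$

For $h<h'$ the two paths lie in different components of $H$. By Lemma 2(b), every possible value of $T_h$ is contained in every possible value of $T_{h'}$. So $\varphi_{h'}(v)>0$ implies $\varphi_h(v)=1$. The sequence $\varphi_1(v),\varphi_2(v),\dots$ therefore consists of ones, then at most one fractional value, then zeros. Hence

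$$\varphi_h(v)=\min\{1,\max\{0,\Phi(v)-h+1\}\}.\tag{5}$$

For a dart $e$, let $g(e)=\sum_h\Pr[e\text{ leaves }T_h]$. There are three cases.

- If $e=e_{m_h}$ for some $h$, then $g(e)=1$.
- If the dual $(F,F')$ of $e$ is an arc of $H$ in the component of $x_{m_h}$, then $g(e)=\alpha(F)\beta(F')/\alpha(y_{m_h})$.
- Otherwise $g(e)=0$.

In every case $0\le g(e)\le1$. We have $\Phi(s)=0$, and every edge $\{u,v\}$ satisfies

$$\Phi(v)-\Phi(u)=g(u,v)-g(v,u).$$

Summing along a spanning tree of $G$ gives values $\hat\Phi(v)$ in time $O(n)$. Their absolute error is $O(n^22^{-B})$, which we make at most $1/8$. Define

$$A_h=\{v:\hat\Phi(v)<h-\tfrac12\}.$$

By (5), $\Pr[v\in T_h]\ge3/8$ for $v\in A_h$, and $\Pr[v\notin T_h]\ge3/8$ for $v\notin A_h$. By (4), $T_h$ is distributed as $S_{m_h}$ conditioned on an event of probability at least $1-\eta/2\ge2/3$. Since $\frac23\cdot\frac38=\frac14$, the set $A_h$ is an $m_h$-median.

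The values of $\hat\Phi$ at the ends of an edge differ by at most $5/4$. Thus the edge lies in $\delta(A_h)$ for at most two values of $h$, and these are found in constant time. One scan of the edges now lists all the walls $W(A_h)$. □

**6. The counting algorithm for planar networks.** Put

$$K=\lceil(3/\varepsilon)\ln(32/\eta)\rceil=O(\varepsilon^{-1}\log(1/\varepsilon)).$$

Let PASS denote the procedure of Lemma 4. Whenever $m$ is a pivot, we set $\hat Z_m=\hat M_{mm}$ and store the wall computed for it. That wall is supplied whenever $m$ is later used as a barrier.

```
ALGORITHM COUNT-MIN-CUTS(N, ε).
begin
  construct D';
  run PASS with no barriers on the job (1,1,1), and again on the job (d,d,d);
  if d ≥ 3 then L ← {[1,d]} else L ← ∅;
  while L ≠ ∅ do begin                                      {one round}
    let [p_1,q_1], ..., [p_l,q_l] be the intervals of L, from left to right;
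    m_k ← ⌊(p_k + q_k)/2⌋ for each k;   L' ← ∅;
    for each residue ρ modulo 2K+1 that occurs among 1, ..., l do begin
      run PASS with the jobs (p_k,m_k,q_k), k ≡ ρ,
               and the barriers p_k, k ≡ ρ+K+1;
      for each of these jobs (p,m,q), and each a in {p,q} with |a−m| ≥ 2 do
        if M̂_am · M̂_ma / (Ẑ_a · Ẑ_m) ≥ 1 − ε/2
          then Ẑ_i ← M̂_im · M̂_mi / Ẑ_m for all i strictly between a and m
          else add the interval with ends a and m to L'
    end;
    L ← L'
  end;
  return Ẑ_1, ..., Ẑ_d and their sum Ẑ
end
```

An index $i$ that receives its value in the **then** branch is said to be *settled by* $m$.

THEOREM 2. *Let $N$ be a planar network and let $1/n\le\varepsilon\le1/2$. COUNT-MIN-CUTS is deterministic and runs in time $O(\varepsilon^{-1}\log(1/\varepsilon)\,n\log n)$. Its output satisfies $|\hat Z_i-Z_i|\le\varepsilon Z_i$ for every $i$, and $|\hat Z-Z|\le\varepsilon Z$.*

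*Proof.* Call an interval $[p,q]$ *wide* if $\pi(p,q)\le e^{-\varepsilon/3}$. In every round, the intervals of $L$ have disjoint interiors and their ends have already been pivots. We show by induction that every pass is admissible, and that all intervals of $L$ are wide from the second round on.

*Admissibility.* The two initial passes and the pass of the first round each have one job and no barriers, so they are admissible. Consider a later round, and put $\theta=\eta/32$. By Lemma 1(a) and $\pi\le1$, if $[a,b]$ contains at least $jK$ intervals of $L$, then

$$\pi(a,b)\le e^{-jK\varepsilon/3}\le\theta^j.\tag{6}$$

For the job with index $k$, the nearest barriers are $p_{k-K}$ and $p_{k+K+1}$, when these exist. Each is separated from $[p_k,q_k]$ by $K$ intervals of $L$. This gives (i).

Any two barriers have at least $2K+1$ intervals between them. Since $\theta<1/16$, inequality (6) and Lemma 3(b) give (ii).

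The $j$th barrier on either side of a job is separated from it by at least $jK$ intervals. So the sum in (iii) is at most $2\sum_{j\ge1}\theta^j\le4\theta=\eta/8$.

*Accuracy.* After an admissible pass, each estimate used in the test has relative error at most $\eta$. Allow a further relative error $\eta$ for evaluating the quotient. Since $\eta\le1/200$, the tested quantity is within a factor $1\pm6\eta$ of $\pi(a,m)$. It therefore differs from $\pi(a,m)$ by at most $0.06\varepsilon$.

If the test fails, then $\pi(a,m)<1-0.44\varepsilon\le e^{-\varepsilon/3}$. The new interval is thus wide, which completes the induction.

If the test succeeds, then

$$\pi(a,m)\ge1-0.56\varepsilon.\tag{7}$$

By (3), each index $i$ settled at this point satisfies

$$(1-0.56\varepsilon)(1-0.06\varepsilon)\le\hat Z_i/Z_i\le1+0.06\varepsilon.$$

Every index is eventually settled or becomes a pivot. So every $\hat Z_i$ has relative error at most $0.62\varepsilon$. The remaining slack covers the rounding of their sum.

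*Time.* A round replaces an interval of length $\ell\ge2$ by intervals of length at most $\lceil\ell/2\rceil$. Hence there are at most $\lceil\log_2d\rceil$ rounds. Each has at most $2K+1$ passes, and a pass with its tests and assignments takes time $O(n)$. Adding the time in Proposition 3 gives the bound. □

Two more sweeps in each pass show where the minimum cuts lie.

THEOREM 3. *Under the hypotheses and within the time bound of Theorem 2, one can deterministically compute, for every edge, the fraction of minimum cuts containing it, with additive error at most $6\varepsilon$.*

*Proof.* By Theorem 2 and $\varepsilon\le1/2$,

$$\sum_i|\hat Z_i/\hat Z-Z_i/Z|\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon.\tag{8}$$

This handles the edge of each $e_i$, whose fraction is $Z_i/Z$. Any other edge with a nonzero fraction corresponds to an arc $(F,F')$ between faces in $D'$. Fix such an arc. Let $w_{ij}$ be the probability that $\gamma_{ij}$ uses it. In a given pass, let $w^H_{ij}$ be the same probability conditioned on $\gamma_{ij}$ lying in $H$. The desired fraction is $\sum_iZ_iw_{ii}/Z$.

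For a pivot $m$, put $\tilde w_m=w^H_{mm}$. For an index $i$ settled by $m$, put

$$\tilde w_i=w^H_{im}+w^H_{mi}-w^H_{mm}.$$

Here $H$ is the digraph of the pass in which $m$ is a pivot. These terms are defined, by (3), (4) and (7).

By Proposition 4, $w_{im}+w_{mi}$ is the expected number of uses of the arc by $\gamma_i$ and $\gamma_m$, given that they meet. They meet with probability at least $1-0.56\varepsilon$, so this differs from $w_{ii}+w_{mm}$ by at most $1.12\varepsilon$. By (4), conditioning on $H$ changes each term by at most $\eta/2$. Thus $|\tilde w_i-w_{ii}|\le1.2\varepsilon$ for all $i$. By (8), the estimate $\sum_i\hat Z_i\tilde w_i/\hat Z$ has error at most $5.2\varepsilon$.

It remains to evaluate this sum for all arcs. In each pass, give every newly settled index $i$ the initial value $\hat Z_i/\beta(x_i)$ at $x_i$, and sweep $H$ forward to obtain $\alpha'$. Likewise, start from the values $\hat Z_i/\alpha(y_i)$ at $y_i$, and sweep backward to obtain $\beta'$. If $(F,F')$ is an arc of $H$ in the component of $x_m$ for a pivot $m$, the pass contributes

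$$\alpha'(F)\beta(F')+\alpha(F)\beta'(F')+\Bigl(\hat Z_m-\sum_{i\text{ settled by }m}\hat Z_i\Bigr)\frac{\alpha(F)\beta(F')}{\alpha(y_m)}$$

to $\sum_i\hat Z_i\tilde w_i$. Otherwise it contributes zero. This takes time $O(n)$ per pass. For each arc, the absolute values of all terms total $O(\hat Z)$, so the rounding error of the final quotient can be kept below $0.8\varepsilon$. □

**7. The sampling algorithm.** We combine Theorem 2 with two standard devices. One is rejection based on approximate counts (Jerrum, Valiant and Vazirani [11]). The other is the use of exact arithmetic only when floating point fails to decide a random choice (Denise and Zimmermann [6]).

THEOREM 4. *After deterministic preprocessing of a planar network in time $O(n\log n)$, independent and exactly uniform minimum s-t cuts can be drawn in expected time $O(n)$ each.*

*Proof.* Apply Theorem 2 with $\varepsilon=1/2$, and put $U_i=2\hat Z_i$. Then $Z_i\le U_i\le3Z_i$. Let $U=\sum_iU_i$. Repeat the following trial until it succeeds.

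1. Choose $i$ with probability $U_i/U$.
2. With probability $1-Z_i/U_i$, declare failure.
3. Let $\beta_i(z)$ count the paths in $D'$ from $z$ to $y_i$. Walk from $x_i$ to $y_i$, leaving each vertex $z$ along an arc $(z,z')$ with probability $\beta_i(z')/\beta_i(z)$. Output the corresponding cut.

A given minimum cut of type $i$ is output by a trial with probability

$$\frac{U_i}{U}\cdot\frac{Z_i}{U_i}\cdot\frac1{Z_i}=\frac1U.$$

So the output is uniform, and a trial succeeds with probability $Z/U\ge1/3$.

We must carry out a trial with exactly these probabilities. A choice among options with positive weights $a_1,\dots,a_k$ can be made by tossing coins of bias $a_j/(a_j+\dots+a_k)$ in turn. A trial then needs $O(n)$ coins. One floating point sweep for $\beta_i$, which also estimates $Z_i=\beta_i(x_i)$, and $O(n)$ further operations give all their biases with absolute error at most $n^{-3}$. Each bias can also be computed exactly in time $O(n^2)$, as a ratio of integers with $O(n)$ bits.

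To toss a coin of bias $\rho$, we decide whether a uniform real $\xi\in[0,1]$ is less than $\rho$. The first $\lceil3\log_2n\rceil$ bits of $\xi$ and the estimate of $\rho$ decide this with certainty, except on an event of probability $O(n^{-3})$. On that event, compute $\rho$ exactly and compare binary expansions, drawing more bits of $\xi$ as needed. This takes expected time $O(n^2)$. Each coin therefore has exactly the right bias and takes expected time $O(1)$. □

COROLLARY 1. *Theorems 2–4 remain valid in each of the following settings.*

(a) *Each edge has a positive rational weight whose numerator and denominator have $O(\log n)$ bits. Minimum cuts $S$ are counted and sampled according to the product of the weights in $\delta(S)$.*

(b) *The planar network is directed, with positive arc costs, and every vertex is reachable from $s$ and can reach $t$. Cuts are counted as vertex sets.*

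*Proof.* (a) Put the weight of each edge on its dual arc, using the arc out of $x_i$ for $e_i$. Replace numbers of paths by total weights, and uniform distributions by weighted ones. Proposition 4 preserves weights, so the same proofs apply. Each formula for the probability of using an arc gains the weight of that arc as a factor.

Nonzero path sums lie between $2^{-O(n\log n)}$ and $2^{O(n\log n)}$, and the multiplications by weights keep the relative error of a sweep at $O(n2^{-B})$. Exact biases still take polynomial time. In Theorem 4 it therefore suffices to replace $n^{-3}$ by a smaller inverse power of $n$.

(b) Give cost zero to each dart that is not an arc, and let $c(U)$ be the cost of the darts leaving $U$. It remains true that at most one dart of each edge is saturated, and that no dart of positive flow enters a minimum cut.

The only other use of the costs was to show that a tight set $U$ has $c(U)>0$. If $s\in U$ or $t\notin U$, this follows from the reachability assumption. Otherwise the net flow out of $U$ is $-\lambda<0$, so $U$ is not tight. □

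**8. Exact counting.** An exact version of Theorem 2 would have consequences outside planar graphs. The construction below uses the familiar planar crossover made of three additions; compare McColl [14].

THEOREM 5. *Let $A_1,A_2,A_3$ be $r\times r$ matrices of zeros and ones, and let $\kappa\ge0$ be an integer. In time $O((\kappa+1)r^2)$ one can construct a planar network with $O((\kappa+1)r^2)$ vertices, and with integer costs polynomial in $r$ and $\kappa$, such that*

$$Z\equiv\operatorname{tr}(A_1A_2A_3)\pmod{2^\kappa+1}.$$

*Proof.* We draw a connected digraph $Q$ without crossings on a cylinder of circumference $\Lambda=O((\kappa+1)r^2)$. Its vertices have integer horizontal coordinates, and every arc runs strictly to the right around the cylinder. The cost of an arc is its horizontal extent.

The digraph contains $r$ horizontal directed circles, called *tracks* $1,\dots,r$. The circumference is divided into three *stages*, one for each matrix. Each stage has $r$ more tracks, numbered $r+1,\dots,2r$, which lie above the circles and begin and end within the stage.

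A *link* leads from a track to an adjacent one, and each link occupies its own vertical strip. A link of *multiplier* $1$ is a single arc. A link of multiplier $-1$ is a path of $\kappa+1$ arcs, of which $\kappa$ are doubled. It can be traversed in $2^\kappa\equiv-1$ ways.

Fix a starting track at coordinate $0$. At each later coordinate, let each track *carry* the number of paths arriving on it, modulo $2^\kappa+1$. A link adds the value on one track, times its multiplier, to the value on the other. Three links transform the values on two adjacent tracks, listed lower track first, as follows:

$$(a,b)\to(a+b,\,b)\to(a+b,\,-a)\to(b,\,-a).\tag{9}$$

At the start of the stage for a matrix $A$, the lower tracks carry values $u_1,\dots,u_r$. The upper tracks carry $z_1=\dots=z_r=0$. For $j=1,\dots,r$, we move $z_j$ down to track $j$, past $u_r,\dots,u_1$ in turn.

When $z_j$ reaches $u_i$, the track below it carries $\sigma u_i$, where $\sigma=(-1)^{j-1}$. If $A_{ij}=1$, we insert an upward link of multiplier $\sigma$, which adds $u_i$ to $z_j$. We then apply (9). At the end of the stage, track $j$ carries $\sum_iu_iA_{ij}$.

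Each stage has at most $4r^2$ links, and any two adjacent tracks in it are joined by a link. The number of directed cycles going once around the cylinder is congruent to $\operatorname{tr}(A_1A_2A_3)$.

Now cap both ends of the cylinder. Let $G$ be the dual of the undirected graph underlying $Q$, with the same costs, and let $s,t$ be the faces containing the caps. A simple cycle of this underlying graph separates the caps exactly when it winds once around the cylinder. Such a cycle costs at least $\Lambda$, with equality exactly when it is a directed cycle of $Q$. By Propositions 1 and 2, the minimum cuts of $G$ correspond to the directed cycles just counted.

Finally, delete loops from $G$ and merge multiple edges, adding their costs. This changes the cost of no cut. □

Take all three matrices to be the adjacency matrix of a graph, and put $\kappa=\lceil3\log_2r\rceil$. The trace is six times the number of triangles, and it is smaller than the modulus.

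COROLLARY 2. *Suppose the minimum s-t cuts of a planar network with polynomially bounded integer costs can be counted exactly in time $O(n^a)$, where $a\ge1$. Then the triangles of any $r$-vertex graph can be counted in time $O((r^2\log r)^a)$.*

In particular, an exact count in time $n^{1+o(1)}$ would count triangles in time $r^{2+o(1)}$. No such algorithm is known; the fastest known method for dense graphs is matrix multiplication.

**9. Conclusion.** Reif's divide and conquer extends from finding a minimum s-t cut to approximately counting all of them. The dividing cut is replaced by a median, and the recursion stops when two random cut-cycles are almost certain to meet. For exact uniform sampling, and for counting to any fixed relative accuracy, this improves the $O(n^{3/2})$ bound by a factor $\sqrt n/\log n$. We leave open whether the dependence on $1/\varepsilon$ can be made polylogarithmic, and whether a uniform minimum cut can be drawn in the $O(n\log\log n)$ time of [10].
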